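\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Recovery for the Householder Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the Householder recovery theorem of Dash and Siripuram. We treat the normalizing factor of their estimator as one more coordinate. A single tail bound then covers every random quantity in the problem, and one deterministic inequality turns it into an $l_\infty$ guarantee. The resulting bound is explicit and holds for every dimension, sparsity level and number of samples. It also shows that the boundedness hypothesis of the original theorem can be dropped.
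\end{abstract}

\noindent\textbf{Keywords:} Dictionary learning, Householder matrices, sample complexity, Hoeffding's inequality

\section{Introduction}
\label{sec:intro}

The Householder dictionary learning problem asks the following: if we observe $\mathbf{Y}=\mathbf{HX}\in\mathbb{R}^{n\times p}$, with $\mathbf{H}=\mathbf{I}-2\mathbf{uu}^\T$ an unknown reflection and $\mathbf{X}$ an unknown sparse matrix, how well can we estimate $\mathbf{u}$? Reflections are useful in dictionaries because they can be applied in linear time \cite{rusu}. For a random $\mathbf{X}$, the main result of Dash and Siripuram \cite[Theorem 1]{ds} says that the row means of $\mathbf{Y}$ give $\mathbf{u}$ to small $l_\infty$ error once $p$ is of order $\log n$.

We reprove this result for the same estimator, starting from two observations:
\begin{enumerate}
    \item After rescaling, the estimate is $\hat u_i=v_i/\sqrt{v_0}$, where $v_0,v_1,\ldots,v_n$ are affine functions of $\mathbf{X}$ with means $1,u_1,\ldots,u_n$. Since $\mathbf{H}$ preserves lengths, all $n+1$ of them obey the same tail bound.
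    \item If every $v_i$ is close to its mean, then $\hat{\mathbf{u}}$ is close to $\mathbf{u}$. This step involves no probability, and needs only $|u_i|\le 1$.
\end{enumerate}

\section{Problem formulation and result summary}
\label{sec:prob}

Let $\mathbf{u}\in\mathbb{R}^n$ be a unit vector, let $\one\in\mathbb{R}^n$ be the all-ones vector, and put $c=\one^\T\mathbf{u}$. We assume $c\ne0$. The matrix $\mathbf{H}$ determines $\mathbf{u}$ only up to sign, and we fix the sign so that $c>0$. By Cauchy--Schwarz, $c\le\sqrt n$. The entries of $\mathbf{X}$ are independent, with
\begin{equation}
    \label{eq:model}
    X_{ij}\sim\mathrm{Uniform}[1,2]\ \text{ w.p. }\theta,\qquad X_{ij}=0\ \text{ w.p. }1-\theta .
\end{equation}
Thus $X_{ij}\in[0,2]$ and $\mathbb{E}X_{ij}=\theta\mu$, where $\mu=3/2$. The parameter $\theta\in(0,1]$ is known and may depend on $n$. We write $N=p\theta^2\mu^2$.

The hypotheses of \cite[Theorem 1]{ds} are:
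\begin{enumerate}
    \item[(A1)] $c=\Omega(n^\alpha)$ for some $\alpha>1/4$;
    \item[(A2)] $\max_i|u_ic|=O(1)$;
    \item[(A3)] $N>C\log n$ for a sufficiently large constant $C$.
\end{enumerate}
Its conclusion is that the estimate $\hat{\mathbf{u}}$ of Algorithm \ref{alg} below takes $O(np)$ operations and satisfies $\mathbb{P}(\|\hat{\mathbf{u}}-\mathbf{u}\|_\infty>t)=O(n^{-\kappa t^2})$ as $n\to\infty$, for a constant $\kappa>0$. We obtain this without (A2), for every $C>0$ and every $\kappa>0$. The statement is in Section \ref{sec:structured} and the proof is in Section \ref{sec:main-proof}.

The only outside result we use is Hoeffding's inequality \cite[Theorem 2]{hoeffding}: if $S$ is a sum of independent random variables lying in intervals of lengths $\ell_1,\ldots,\ell_m$, then for all $s>0$,
\[
    \mathbb{P}\left(|S-\mathbb{E}S|\ge s\right)\le 2\exp\left(-\frac{2s^2}{\ell_1^2+\cdots+\ell_m^2}\right).
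\]

\section{Prior work}
\label{sec:prior}

Rusu, Gonz\'alez-Prelcic and Heath \cite{rusu} learn products of reflections by alternating optimization. The first-moment estimator studied here is due to Dash and Siripuram, who give it for binary $\mathbf{X}$ in \cite{ds-binary} and for the model \eqref{eq:model} in \cite{ds}. Their two-sample recovery result \cite{ds-binary,ds-limits} concerns binary $\mathbf{X}$ and an exponential-time search.

The closest argument to ours, and the only earlier one we know for the model \eqref{eq:model}, is \cite[Section 7.1]{ds}. It proceeds in stages. A tail bound for an estimate $\hat c^2$ of $c^2$ is transferred to $\hat c$. A second tail bound handles the numerator $\hat y$ of $\hat u_i=\hat y/(2\hat c)$. The error event is then split in two, the random factor $\hat y/(c\hat c)$ is bounded with high probability using (A1) and (A2), and the first tail bound is applied again. A union bound finishes the argument.\footnote{The first tail bound, \cite[Eq.~(3)]{ds}, also needs a factor $1/n$ in its exponent. As printed, it implies $\mathrm{Var}(\hat c^2)\le 1/(4N)$, whereas $\mathrm{Var}(\hat c^2)=n\,\mathrm{Var}(X_{11})/(4N)$. Theorem \ref{thm} shows that the conclusion of \cite{ds} is unaffected.}

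From \cite{ds} we keep the formula for $\mathbb{E}\mathbf{Y}$ and the use of Hoeffding's inequality with a union bound. We remove the separate analysis of $\hat c$, the splitting of the error event, and the nested high-probability estimates for the random factor, and with them (A2). Controlling a numerator and a denominator on one event is a standard device for ratio estimators, and we claim no novelty for it. Our contribution is the scaling that reduces the theorem to one tail bound and one line of algebra.

\section{Recovery for the Householder dictionary}
\label{sec:structured}

Algorithm \ref{alg} is the estimate of $\mathbf{u}$ from \cite[Algorithm 1]{ds}, in vector form. The quantity $\one^\T\mathbf{k}$ is the estimate $\hat c^2$ used there. When it is not positive the formula is undefined, and we count this as a failure.

\begin{algorithm}[H]
    \caption{Estimating $\mathbf{u}$ from $\mathbf{Y}=\mathbf{HX}$ \cite{ds}}
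    \label{alg}
    \textbf{Input:} $\mathbf{Y},\theta,\mu$\\
    \textbf{Output:} $\hat{\mathbf{u}}$
    \begin{algorithmic}[1]
        \State Compute $k_i=\frac12\big(1-\frac{1}{p\theta\mu}\sum_{j=1}^pY_{ij}\big)$ for $i=1,\ldots,n$
        \State Return $\hat{\mathbf{u}}=\mathbf{k}/\sqrt{\one^\T\mathbf{k}}$
    \end{algorithmic}
\end{algorithm}

\begin{theorem}
    \label{thm}
    (\emph{Householder recovery}) Let $\mathbf{Y}=\mathbf{HX}$, with $\mathbf{X}$ as in \eqref{eq:model} and $c>0$. Let $P_t$ be the probability that Algorithm \ref{alg} fails or that $\|\hat{\mathbf{u}}-\mathbf{u}\|_\infty>t$. Then, for every $t>0$,
    \begin{equation}
        \label{eq:main}
        P_t\le 2(n+1)\exp\left(-\frac{2Nc^4}{n}\Big(\frac{t}{2+t}\Big)^2\right).
    \end{equation}
    In particular, suppose that
    \begin{enumerate}
        \item $c=\Omega(n^\alpha)$ for some $\alpha>1/4$, and
        \item $p>C\log n/(\theta^2\mu^2)$ for some constant $C>0$.
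    \end{enumerate}
    Then, for any constants $\kappa,T>0$ and all sufficiently large $n$,
    \begin{equation}
        \label{eq:asymp}
        P_t\le e\,n^{-\kappa t^2}\qquad\text{for all }0<t\le T,
    \end{equation}
    so $P_t\to0$ for every fixed $t>0$. The algorithm uses $O(np)$ operations.
\end{theorem}

Removing (A2) matters. Under (A1) and (A2) we have $\|\mathbf{u}\|_\infty=O(n^{-\alpha})$, so even the zero vector is eventually within $t$ of $\mathbf{u}$. Theorem \ref{thm} also covers vectors with large entries, such as the unit vector parallel to $\mathbf{e}_1+\one/\sqrt n$, where $\mathbf{e}_i$ denotes the $i$th standard basis vector. Moreover, for fixed $\theta$, \eqref{eq:main} and (A1) give $P_t\to0$ already with $p=1$.

\medskip
\noindent\textbf{Remark:} The constant $T$ is arbitrary, so \eqref{eq:asymp} covers every fixed $t$. A bound of this form cannot hold as $t\to\infty$ with $n$ fixed, because the algorithm may fail. Indeed, if $c^2<n/8$ and every $X_{ij}=2$, then $\one^\T\mathbf{k}\le(8c^2-n)/6<0$, and each neighbourhood of this $\mathbf{X}$ has positive probability. If one clips the entries of $\hat{\mathbf{u}}$ to $[-1,1]$ and returns $\mathbf{0}$ on failure, the error never increases and is at most $2$. The case $T=2$ then gives the bound for all $t>0$ at once.

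\section{Proofs and other details}
\label{sec:pfs}

\subsection{Proof of Theorem \ref{thm}}
\label{sec:main-proof}

Each column of $\mathbf{Y}$ has mean $\theta\mu\mathbf{H}\one=\theta\mu(\one-2c\mathbf{u})$, so $\mathbb{E}\mathbf{k}=c\mathbf{u}$. Put $\mathbf{a}_0=\one/c^2$ and $\mathbf{a}_i=\mathbf{e}_i/c$ for $1\le i\le n$, and let $v_i=\mathbf{a}_i^\T\mathbf{k}$ for $0\le i\le n$. Then
\[
    \mathbb{E}v_0=1,\qquad \mathbb{E}v_i=u_i,\qquad \hat u_i=v_i/\sqrt{v_0}\qquad(1\le i\le n).
\]

Up to an additive constant, $v_i=-\sum_{l,j}(\mathbf{H}\mathbf{a}_i)_lX_{lj}/(2p\theta\mu)$. The terms are independent and $X_{lj}\in[0,2]$, so they lie in intervals whose squared lengths sum to $\|\mathbf{H}\mathbf{a}_i\|_2^2/N=\|\mathbf{a}_i\|_2^2/N$. Since $c^2\le n$, this is at most $n/(Nc^4)$ for every $i$. Hoeffding's inequality gives, for $s>0$,
\begin{equation}
    \label{eq:tail}
    \mathbb{P}\left(|v_i-\mathbb{E}v_i|\ge s\right)\le2\exp\left(-2Nc^4s^2/n\right)\qquad(0\le i\le n).
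\end{equation}

Take $s=t/(2+t)<1$. If none of these $n+1$ events occurs, then $v_0>0$, so the algorithm does not fail, and $|1-\sqrt{v_0}|\le|1-v_0|\le s$. As $|u_i|\le1$,
\[
    |\hat u_i-u_i|=\frac{\left|(v_i-u_i)+u_i(1-\sqrt{v_0})\right|}{\sqrt{v_0}}\le\frac{2s}{1-s}=t\qquad(1\le i\le n).
\]
A union bound now proves \eqref{eq:main}.

For \eqref{eq:asymp}, we absorb the prefactor in the usual way, by taking a root. For $n\ge3$, the number $L=\log(2n+2)$ lies in $[1,2\log n]$. Since $P_t\le1$ and $N>C\log n$, \eqref{eq:main} gives
\[
    P_t\le P_t^{1/L}\le e\cdot\exp\left(-\frac{Cc^4}{n(2+T)^2}\,t^2\right)\qquad(0<t\le T).
\]
The fraction is $\Omega(n^{4\alpha-1})$, so it exceeds $\kappa\log n$ for large $n$. Finally, the algorithm forms $n$ sums of $p$ terms and rescales one vector, which takes $O(np)$ operations. \qed

\subsection{A further shortcut for fixed \texorpdfstring{$\theta$}{theta}}

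If $\theta$ is a constant and all of (A1)--(A3) are assumed, even the union bound can be avoided. Every column $\mathbf{x}_j$ of $\mathbf{X}$ has length at most $2\sqrt n$, so (A2) gives the deterministic bound
\[
    |Y_{ij}|=|X_{ij}-2u_i\mathbf{u}^\T\mathbf{x}_j|\le2+4|u_i|\sqrt n=O(\sqrt n/c).
\]
Hence $\|\mathbf{k}\|_\infty=O(\sqrt n/c)$ always. On the single event $v_0>1/2$,
\[
    \|\hat{\mathbf{u}}-\mathbf{u}\|_\infty\le\sqrt2\,\|\mathbf{k}\|_\infty/c+\|\mathbf{u}\|_\infty=O(\sqrt n/c^2)=O(n^{1/2-2\alpha}),
\]
which is eventually below any fixed $t>0$. By \eqref{eq:tail}, this event fails with probability at most $2\exp(-Nc^4/(2n))$, which decays faster than any power of $n$.

\subsection{Details on two variants}

Two variants of the problem are discussed in \cite{ds}, and Section \ref{sec:main-proof} applies to both.

The first changes the distribution on the support. Suppose that the $X_{ij}$ are independent, have mean $\theta\mu\ne0$, and lie in an interval of length $\ell$. Only the interval lengths in the derivation of \eqref{eq:tail} change, so \eqref{eq:main} holds with $4N/\ell^2$ in place of $N$.

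The second is $\mathbf{Y}=\mathbf{HQX}$, with $\mathbf{Q}$ a known orthogonal matrix. The estimator of \cite[Algorithm 2]{ds} is Algorithm \ref{alg} with $\one$ replaced by $\mathbf{q}=\mathbf{Q}\one$ in both steps. Put $c=\mathbf{q}^\T\mathbf{u}$, assume $c>0$, and take $\mathbf{a}_0=\mathbf{q}/c^2$. We still have $\mathbb{E}\mathbf{k}=c\mathbf{u}$ and $\|\mathbf{q}\|_2^2=n$. The coefficient vector $\mathbf{Ha}_i$ becomes $(\mathbf{HQ})^\T\mathbf{a}_i$, which has the same length. So Theorem \ref{thm} holds for this estimator as well.

\end{document}
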